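\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lm}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Gram}{Gram}

\title{\bf WHICH HYBRID LOSSES DETERMINE A DISTRIBUTION?\\ M-QUANTILES AND NEGATIVE TYPE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantile function and the expectile function each determine a distribution. Many other convex losses, including hybrids of these two, are used to trade robustness against efficiency, and their M-quantile functions are interpreted in the same way. We give a criterion for when this is justified. If the loss is of negative type, meaning that its second derivative is positive definite, then its M-quantile function determines every law with a finite mean. Conversely, if the loss is not of negative type and satisfies a regularity condition, then infinitely many positive densities with exponential tails share one M-quantile function. The condition holds for every hybrid of the quantile loss with a loss whose score is concave. As consequences, hybrid quantile and expectile regression (HQER) determines the distribution, with an explicit stability bound, whereas its Huber-robustified version does so only up to a sharp threshold on the mixing weight. The converse rests on an explicit construction, for every loss of subexponential growth, of a law whose M-quantile function is logistic.
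\end{abstract}

\section{Introduction}

Quantile regression (Koenker and Bassett, 1978) and expectile regression (Newey and Powell, 1987) describe a conditional distribution by a curve of location parameters indexed by a level $\tau\in(0,1)$. Neither curve loses information. The first is the inverse of the cumulative distribution function (cdf), and Newey and Powell gave a formula that recovers the cdf from the second. This is why the fitted curves can be read as a description of the whole distribution.

Both methods weight a symmetric loss asymmetrically. Applying the same weights to a general convex loss gives the M-quantiles of Breckling and Chambers (1988). Power losses were considered by Efron (1991), Chen (1996) and Jiang et al.\ (2021). M-quantiles are used in small area estimation (Chambers and Tzavidis, 2006) and in risk measurement (Bellini et al., 2014), and their robustness is analyzed by Konen and Paindaveine (2025). Jones (1994) showed that they are the ordinary quantiles of a transformed distribution. That representation does not say whether the transformation is one-to-one.

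Recently, Atanane et al.\ (2025) proposed HQER, which uses a convex combination of the quantile and expectile losses; see also Atanane et al.\ (2026). From plots for normal, chi-square and Student laws, they conclude in their Section 2.2 that the HQER expectile function characterizes a distribution. They give no proof, and the statement does not follow from the two end cases, since an M-quantile depends nonlinearly on both the loss and the law. Their construction thus raises two questions. Does mixing losses preserve the ability to determine a distribution? And which losses have this ability?

This paper shows that the deciding property is \emph{negative type} in the sense of Schoenberg (1938). Every loss of negative type determines the distribution (Theorem \ref{t1}). Under a regularity assumption, no other loss does (Theorem \ref{t3}). The assumption holds for all losses with a corner at the origin and a concave score, for hybrids with power losses, and for a large class of smooth losses. Within these classes, determining losses form a convex cone. In particular the claim made for HQER is true. However, a loss can lie between the absolute and the squared loss and still fail: capping the quadratic part of HQER in Huber's manner destroys the property once the mixing weight exceeds an explicit threshold.

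It is important to distinguish this problem from its linear relatives. Negative type is the familiar condition behind energy distances and kernel scores (Gneiting and Raftery, 2007; Sz\'ekely and Rizzo, 2013), where the law enters through its convolution with the loss. The same is true of the quantiles of Koltchinskii (1997), which are obtained by adding a linear term to the expected loss, and of those of Maanan et al.\ (2026), who add an unweighted penalty to the check loss. An M-quantile function reveals only the \emph{ratio} of two one-sided convolutions, and there is no general inversion formula. Our positive result comes from an energy identity for this ratio. The converse is harder, because a negative direction of the energy does not by itself produce two probability laws with exactly the same ratio.

The paper is organized as follows. Section \ref{s2} defines the losses and their M-quantiles. Section \ref{s3} states the main results. Section \ref{s4} compares standard losses and gives a consequence for regression. Section \ref{s5} finds the admissible range of the tuning parameter, and Section \ref{s6} concludes. The proofs of the theorems and of Proposition \ref{p1} are in the Appendix.

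\section{M-quantile methodology}\label{s2}

\subsection{The loss function}

A \emph{loss} is an even convex function $\rho:\R\to[0,\infty)$ that vanishes only at $0$. Its \emph{score} $\psi$ is its right derivative on $[0,\infty)$. Let $k$ be the measure on $[0,\infty)$ with $k[0,t]=\psi(t)$, and let $\check k$ be its reflection. Then $\rho''=k+\check k$ in the sense of distributions. The asymmetric loss at level $\tau$ is
\[
C_\tau(t)=|\tau-\one\{t<0\}|\,\rho(t).
\]
HQER corresponds to $\rho(t)=(1-\gamma)|t|+\gamma t^2$ with $0\le\gamma\le1$. We write $\hat f(\omega)=\int e^{-i\omega x}f(x)\,dx$.

\begin{definition}
A continuous even function $\rho$ with $\rho(0)=0$ is of \emph{negative type} if $\sum_{i,j}a_ia_j\rho(t_i-t_j)\le0$ for all finite real families $(t_i)$ and $(a_i)$ with $\sum_ia_i=0$.
\end{definition}

For a test function $f$, one has $\int f\,(\rho''*f)=-\iint f'(x)f'(y)\rho(x-y)\,dx\,dy$. Hence $\rho$ is of negative type if and only if $\rho''$ is positive definite. By the Bochner--Schwartz theorem, this holds if and only if $\rho''$ is tempered and its Fourier transform is a nonnegative measure.

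\subsection{The class of M-quantiles}

Let $\mathcal P_\rho$ be the set of cdfs $F$ of random variables $Y$ such that $\E|Y|<\infty$ and $\E\psi(|Y|+c)<\infty$ for all $c>0$.

\begin{definition}
For $F\in\mathcal P_\rho$, the M-quantile $\xi_F(\tau)$ is the smallest minimizer of $x\mapsto\E[C_\tau(Y-x)-C_\tau(Y)]$. The loss is \emph{determining} if $F,G\in\mathcal P_\rho$ and $\xi_F=\xi_G$ on $(0,1)$ imply $F=G$.
\end{definition}

The objective is convex, with right derivative $(1-\tau)A_F(x)-\tau B_F(x)$, where
\[
A_F(x)=\int F(x-t)\,k(dt),\qquad B_F(x)=\int\{1-F(x+t)\}\,k(dt).
\]
The function $A_F$ is nondecreasing and $B_F$ is nonincreasing. Therefore $\xi_F$ is the quantile function of the cdf
\[
T_F=\frac{A_F}{A_F+B_F},
\]
with the convention $0/0=1$ (Jones, 1994; Daouia and Paindaveine, 2019). In particular, $\xi_F=\xi_G$ if and only if $T_F=T_G$.

\section{Theoretical analysis}\label{s3}

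\subsection{Losses of negative type}

The first result needs no regularity of the loss or of the laws.

\begin{theorem}\label{t1}
Let $\rho$ be a loss of negative type. Then $\psi(t)\le b_0+b_1t$ for some $b_0,b_1\ge0$, so that $\mathcal P_\rho$ consists of all laws with a finite mean. Moreover:
\begin{enumerate}[label=(\roman*)]
\item $\rho$ is determining.
\item If $\rho(t)-a|t|$ is of negative type for some $a>0$, and $F,G$ have first absolute moments at most $M$, then
\[
\int_\R(F-G)^2\,dx\le\frac{b_0+2b_1M}{a}\int_0^1|\xi_F(\tau)-\xi_G(\tau)|\,d\tau .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For HQER, part (i) holds for all $\gamma\in[0,1]$. For $\gamma<1$, part (ii) holds with the constant $1+4\gamma M/(1-\gamma)$. Thus the quantile component of the hybrid makes the recovery of the cdf stable, without any assumption on densities.
\end{remark}

\subsection{Losses that are not of negative type}

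The converse uses the Laplace transform of the score,
\[
L(s)=\int_0^\infty e^{-st}\psi(t)\,dt .
\]
Its starting point is an exactly solvable example that exists for every loss of subexponential growth.

\begin{theorem}\label{t2}
Suppose that $L(s)<\infty$ for all $s>0$, and let $h>0$. For $n\ge1$, let $X_n$ and $X_n'$ have density $\psi(t)e^{-nht}/L(nh)$ on $(0,\infty)$, all variables being independent. Then $Y=\sum_{n\ge1}(X_n-X_n')$ converges almost surely. Its law belongs to $\mathcal P_\rho$, has a positive continuous density, and has the M-quantile function
\[
\xi(\tau)=\frac1h\log\frac{\tau}{1-\tau}.
\]
\end{theorem}

Suppose that $L$ has no zero in $\Re s>0$. We then take the branch of $\arg L$ that vanishes on the positive axis. If this branch is bounded, it has boundary values almost everywhere, and we set
\[
\theta(\omega)=-\lim_{\sigma\downarrow0}\arg L(\sigma+i\omega),\qquad \Theta(\omega)=\int_0^\omega\theta(v)\,dv,\qquad P(\omega)=\Theta(\omega)-\pi\omega .
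\]
The function $\theta$ is odd. For the loss $|t|^q$ it equals $q\pi/2$ on $(0,\infty)$.

\begin{assumption}\label{a1}
$L(s)<\infty$ for all $s>0$. If $L$ has no zero in $\Re s>0$, then $\arg L$ is bounded there and one of the following holds as $\omega\to+\infty$:
\begin{enumerate}[label=(\alph*)]
\item $\theta(\omega)$ tends to a limit different from $\pi$;
\item $\theta(\omega)-\pi=O(1/\omega)$, and $P(\omega)-b\log\omega$ converges for some $b\in\R$.
\end{enumerate}
\end{assumption}

The assumption places no restriction on the sign of the Fourier transform of $\rho''$ at moderate frequencies. In the following cases it can be read directly from the loss.

\begin{proposition}\label{p1}
A loss satisfies Assumption \ref{a1} in each of these cases:
\begin{enumerate}[label=(\roman*)]
\item $\psi(0)>0$ and $\psi$ is concave on $[0,\infty)$.
\item $\rho(t)=\sum_{j=1}^nc_j|t|^{q_j}+\rho_0(t)$, where $c_j>0$, $1=q_1<\dots<q_n$, and $\rho_0''$ is a function, possibly signed, with $\int e^{\epsilon|t|}|\rho_0''(t)|\,dt<\infty$ for some $\epsilon>0$.
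\item $\rho(t)=ct^2+\rho_0(t)$ is $C^2$, with $c\ge0$ and $\rho''(0)>0$. Here $\rho_0''$ is piecewise $C^2$ with finitely many pieces, and it decays exponentially together with its first two derivatives.
\item $\rho(t)=|t|^q$ with $q\ge1$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{t3}
Under Assumption \ref{a1}, a loss is determining if and only if it is of negative type. If it is not of negative type, then $\mathcal P_\rho$ contains a nondegenerate segment of laws that have the same M-quantile function. These laws have positive continuous densities and a finite exponential moment.
\end{theorem}

\begin{remark}
The proof perturbs the law of Theorem \ref{t2} for small $h$. The linear equation that recovers this law from its M-quantiles can be solved explicitly. Negative type holds when $0\le\theta\le\pi$ on $(0,\infty)$. When this fails, either the equation already has a second solution, or its solution operator has a finite-rank part of size $e^{\beta/h}$ with $\beta>0$. In the latter case we find an exponentially small change of the logistic curve that creates a second solution while keeping the first one positive. Exponentially large inverses of this kind are familiar from semiclassical pseudospectra (Dencker et al., 2004), although we use no result from that theory. The product behind Theorem \ref{t2} is in the spirit of the generalized gamma functions of Patie and Savov (2018).
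\end{remark}

\section{Examples}\label{s4}

\subsection{Comparison of losses}

Table \ref{tab} applies Theorems \ref{t1} and \ref{t3}. The last column gives the case of Proposition \ref{p1} used for each negative conclusion.

\begin{table}[h]
\centering
\caption{Losses whose M-quantile function determines the distribution}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Loss $\rho(t)$ & Determining & Case\\
\midrule
$(1-\gamma)|t|+\gamma t^2$ (HQER) & for all $\gamma\in[0,1]$ & \\
$\log\cosh t$, \ $\sqrt{1+t^2}-1$, \ $|t|-\log(1+|t|)$ & yes & \\
$(1-\gamma)|t|+\gamma|t|^q$, \ $0<\gamma\le1$, $q\ge1$ & if and only if $q\le2$ & (ii), (iv)\\
$|t|+\lambda(|t|-c)_+^2$, \ $\lambda,c>0$ & if and only if $2\lambda c\le1$ & (ii)\\
$\rho''$ a Gaussian, logistic or triangular density & yes & \\
$\rho''$ the Epanechnikov density & no & (iii)\\
\bottomrule
\end{tabular}
\end{table}

In the second row, $\rho''$ equals $\sech^2t$, $(1+t^2)^{-3/2}$ and $(1+|t|)^{-2}$. The first has a positive Fourier transform, the second is a mixture of Gaussian functions, and the third is positive definite by P\'olya's criterion. In the third row, $|t|^q$ is of negative type for $q\le2$ (Schoenberg, 1938), while for $q>2$ the score grows faster than Theorem \ref{t1} allows. In the fourth row, the transform of $\rho''$ is $2+4\pi\lambda\delta_0-4\lambda\sin(c\omega)/\omega$. The reverse Huber loss of Owen (2007), for which $2\lambda c=1$, lies exactly on the boundary. The last two rows concern smoothed absolute losses to which the weights are applied after smoothing. The Epanechnikov density has the transform $3(\sin\omega-\omega\cos\omega)/\omega^3$, which changes sign.

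\subsection{Regression}

When the error of a linear model is independent of the covariates, the M-quantile hyperplanes at all levels are parallel. Tests that compare slopes across levels, such as that of Newey and Powell (1987), rely on this fact. The converse depends on the loss.

\begin{corollary}
Consider models whose conditional laws belong to $\mathcal P_\rho$ and satisfy $\xi(\tau\mid\boldsymbol x)=\boldsymbol x^\top\boldsymbol\beta+\alpha(\tau)$ for all $\tau$ and $\boldsymbol x$. If $\rho$ is of negative type, then $Y-\boldsymbol X^\top\boldsymbol\beta$ is independent of $\boldsymbol X$ in every such model. If $\rho$ satisfies Assumption \ref{a1} and is not of negative type, then independence fails in some such model.
\end{corollary}

Indeed, by translation equivariance all conditional error laws have the M-quantile function $\alpha$, and Theorem \ref{t1} gives the first statement. For the second, let the error law move with $\boldsymbol x$ along the segment of Theorem \ref{t3}.

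\section{Selecting the tuning parameter $\gamma$}\label{s5}

The requirement that the fitted curve determine the distribution restricts the mixing weight of a hybrid, whatever criterion is then used to choose it. For a loss $\rho_1$, put $\rho_\gamma(t)=(1-\gamma)|t|+\gamma\rho_1(t)$ and
\[
\lambda^*=\inf\{\lambda\ge0:\ \rho_1''+\lambda\delta_0\text{ is positive definite}\}\in[0,\infty],\qquad \gamma^*=\frac2{2+\lambda^*}.
\]

\begin{corollary}\label{c2}
Let $\rho_1$ be any loss with a concave score, and let $0\le\gamma<1$. Then $\rho_\gamma$ is determining if and only if $\gamma\le\gamma^*$. For $\gamma<\gamma^*$, Theorem \ref{t1}(ii) holds with $a=1-\gamma/\gamma^*$.
\end{corollary}

This follows from Proposition \ref{p1}(i), Theorem \ref{t3} and the identity $\rho_\gamma''=2(1-\gamma)\delta_0+\gamma\rho_1''$.

To give HQER a bounded score, it is natural to take for $\rho_1$ Huber's loss, equal to $t^2$ for $|t|\le c$ and to $2c|t|-c^2$ otherwise. The transform of $\rho_1''$ is $4\sin(c\omega)/\omega$. Hence
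\[
\gamma^*=\frac1{1+2\mu_0c},\qquad \mu_0=-\min_{u>0}\frac{\sin u}{u}=0.2172\ldots
\]
For $c=1$, $1.345$, $2$ and $3$, this gives $\gamma^*\approx0.697$, $0.631$, $0.535$ and $0.434$. The weight $\gamma=0.9$, which Atanane et al.\ (2025) report to be the most efficient under normal errors, exceeds all four. Note also that $\gamma^*\to0$ as $c\to\infty$, although the limiting loss is HQER, which is determining for every $\gamma$. With $\rho_1(t)=\log\cosh t$ or $\sqrt{1+t^2}-1$, the score is bounded and every weight is admissible.

\section{Conclusion}\label{s6}

Negative type is sufficient for an M-quantile function to determine a law with a finite mean, and it is necessary under Assumption \ref{a1}. This settles the question for all hybrids of the quantile loss with a loss of concave score, and reduces it to checking the sign of one Fourier transform.

Two limitations remain. First, necessity is not proved for every convex loss. Assumption \ref{a1} excludes losses of exponential growth and losses whose phase $\theta$ keeps oscillating at high frequency, such as the unmixed Huber loss. We expect the equivalence to hold without it. Second, Theorem \ref{t3} does not measure how far apart two laws with the same M-quantiles can be, which would be of practical interest.

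\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\section*{Appendix}

We begin with two lemmas for the proof of Theorem \ref{t3}. The symbol $\Gram$ denotes a Gram determinant in $L^2[-1,1]$. The first lemma is a quantitative statement about products of function spaces, reminiscent of the linear matchings of Eliahou and Lecouvey (2010).

\begin{lm}\label{l1}
Let $e_1,\dots,e_d\in L^2[-1,1]$ be real. Let $\mathbb S$ be the unit sphere of a $(d+1)$-dimensional Euclidean space of real continuous functions on $[-1,1]$, and put $\mu=\min_{g\in\mathbb S}\Gram(ge_1,\dots,ge_d)$. For each $u\in\mathbb S$ there is $g\in\mathbb S$ such that
\[
\Gram(ue_1,\dots,ue_d,ge_1,\dots,ge_d)\ge c_d\,\mu^2,
\]
where $c_d>0$ depends only on $d$.
\end{lm}

\begin{proof}
Let $\Delta(g;x)$ be the determinant of the values of these $2d$ functions at $x_1,\dots,x_{2d}$. It is a homogeneous polynomial of degree $d$ in $g$. By equivalence of norms, the average of $\Delta^2$ over $\mathbb S$ is at least $c_d'\max_{\mathbb S}\Delta^2$. Given $x_1,\dots,x_d$, choose $g_*\in\mathbb S$ vanishing at these points. The matrix for $g_*$ is block triangular, so
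\[
\Delta(g_*;x)=\det[(ue_j)(x_i)]_{i\le d}\ \det[(g_*e_j)(x_i)]_{i>d}.
\]
Integrate the averaged inequality first in $x_{d+1},\dots,x_{2d}$ and then in $x_1,\dots,x_d$. Use the identity $\int\det[f_j(x_i)]^2dx=n!\,\Gram(f_1,\dots,f_n)$. The average over $g\in\mathbb S$ of the required Gram determinant is then at least $c_d'(d!)^2\mu^2/(2d)!$.
\end{proof}

\begin{lm}\label{l2}
Fix a partition of $[-\Omega,\Omega]$ into finitely many intervals $I$. Let $h$ be small, and let $E>0$ satisfy $|(\log E)'|\le C/h$. Let $\mathcal U$ be the space of real functions $u$ such that $\hat u$ vanishes outside $[-\Omega,\Omega]$ and
\[
\hat u(\omega)=\sum_{j=-1}^1a_{I,j}\,E(\omega)e^{2\pi j\omega/h}\qquad(\omega\in I),\quad a_{I,j}\in\mathbb C .
\]
There is an integer $n$, depending only on the partition, such that $|u|_*=\{\sum_{j=0}^nu^{(j)}(0)^2\}^{1/2}$ has the following properties, with constants independent of $h$ and $u$:
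\begin{enumerate}[label=(\roman*)]
\item each of the three terms above is bounded on $I$ by $C\|\hat u\|_\infty$;
\item $C^{-1}|u|_*\le\|\hat u\|_\infty\le Ch^{-n-1}|u|_*$;
\item if $|u|_*=1$, then $|u|\le C$ on $[-1,1]$, and $\{x\in[-1,1]:|u(x)|<\lambda\}$ has measure at most $C\lambda^{1/C}$.
\end{enumerate}
\end{lm}

\begin{proof}
Let $f$ be the real or imaginary part of $\hat u$. On a subinterval of $I$ of length $h$, the function $E$ is constant up to a bounded factor. The functions $1,e^{\pm2\pi t}$ are linearly independent on $[0,1]$. So each term of $f$ is bounded on that subinterval by $C$ times the average of $|f|$ over it. This gives (i) and $\|f\|_\infty\le Ch^{-1}\|f\|_1$.

On each $I$, the function $f$ changes sign at most twice. Hence there is a monic polynomial $\Pi$ of bounded degree, at most $n$, with roots in $[-\Omega,\Omega]$, such that $\Pi f$ has one sign. The moments of $f$ up to order $n$ are bounded by $C|u|_*$, and therefore $\int|\Pi f|\le C|u|_*$. For a small fixed $\epsilon$, the points within $\epsilon h$ of a root carry at most half of $\|f\|_1$. Thus $\|f\|_1\le2(\epsilon h)^{-n}\int|\Pi f|$. This proves the second inequality in (ii), and the first is immediate.

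Interpolation at the roots of $\Pi$ gives $e^{i\omega x}=p_x(\omega)+\Pi(\omega)r_x(\omega)$ on $[-\Omega,\Omega]$, where $p_x$ is a polynomial of degree less than $n$. Its coefficients and the remainder $r_x$ are bounded uniformly for complex $|x|\le10$. Integration against $f$ shows that $|u|\le C|u|_*$ on this disc. If $|u|_*=1$, Cauchy's estimates also give $\max_{|x|\le1}|u|\ge1/C$. By Jensen's formula, $u$ has a bounded number of zeros $x_i$ in $|x|\le4$. Dividing them out and applying Harnack's inequality gives $|u(x)|\ge C^{-1}\prod_i|x-x_i|$ on $[-1,1]$. This proves (iii).
\end{proof}

\section*{The proof of Theorem \ref{t1}}

Write $\kappa=\rho''$, so that $\kappa$ and $\hat\kappa$ are nonnegative measures. For a nonnegative test function $f$, the function $\kappa*f*\check f$ is continuous and positive definite, hence bounded. It follows that $\sup_x\kappa[x,x+1]<\infty$, which gives the bound on $\psi$.

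Let $\mathcal W$ be the set of real measurable functions dominated by a bounded, integrable, nonincreasing function of $|x|$. For $f\in\mathcal W$, both $k*|f|$ and $\check k*|f|$ are bounded. Put $Q(f)=\int f\,(k*f)=\int f\,(\check k*f)$. We claim that
\begin{equation}\label{Q}
Q(f)\ge\frac1{4\pi}\int|\hat f|^2\,d\hat\kappa .
\end{equation}
Equality holds for test functions. Truncating and mollifying $f$ gives test functions $f_n\to f$ in $L^1$ with a common dominating function. Then $Q(f_n)\to Q(f)$ and $\hat f_n\to\hat f$, and Fatou's lemma gives \eqref{Q}.

Let $F,G$ have finite means. Then $D=F-G\in\mathcal W$. Since $(1-T_G)A_G=T_GB_G$,
\[
(1-T_G)\,(k*D)+T_G\,(\check k*D)=(A_F+B_F)(T_F-T_G).
\]
Multiply by $D$ and integrate, writing $1-T_G(x)=\int\one\{x<y\}\,dT_G(y)$ and $T_G(x)=\int\one\{x\ge y\}\,dT_G(y)$. The value of $k*D$ at $x$ depends only on $D$ to the left of $x$, and that of $\check k*D$ only on $D$ to the right. Fubini's theorem therefore gives the energy identity
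\begin{equation}\label{energy}
\int\big\{Q(D\one_{(-\infty,y)})+Q(D\one_{[y,\infty)})\big\}\,dT_G(y)=\int D\,(A_F+B_F)(T_F-T_G)\,dx .
\end{equation}

(i) Suppose that $T_F=T_G=T$. The origin belongs to the support of $\hat\kappa$. Indeed, for each $\epsilon>0$ there is a strictly positive Schwartz function whose transform is supported in $(-\epsilon,\epsilon)$, and its integral against $\kappa$ is positive. By \eqref{Q}, $Q(f)=0$ thus implies $\int f=0$. So \eqref{energy} shows that the continuous function $I(y)=\int_{-\infty}^yD$ vanishes on the support of $dT$.

On an open interval where $T$ is constant, the relation $(1-T)A_F=TB_F$ and monotonicity force $A_F$ or $B_F$ to be constant. Since $k[0,\epsilon)>0$ for every $\epsilon>0$, the cdf $F$ is constant there. The same holds for $G$. Hence $I$ is affine on each component of the complement of the support of $dT$. It is bounded and vanishes at the finite endpoints of these components, so $I\equiv0$ and $F=G$.

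(ii) Here $\hat\kappa$ dominates $2a$ times Lebesgue measure. By \eqref{Q}, the left side of \eqref{energy} is at least $a\int D^2$. Also $|D(x)|\le\min(1,M/|x|)$ and $A_F(x)+B_F(x)\le b_0+b_1(M+|x|)$. The right side is thus at most $(b_0+2b_1M)\int|T_F-T_G|\,dx$. The last integral equals $\int_0^1|\xi_F-\xi_G|\,d\tau$. \qed

\section*{The proof of Theorem \ref{t2}}

For a real function $q$, write $\tilde q(s)=\int e^{-sx}q(x)\,dx$ and
\[
A_q(x)=\int_0^\infty\psi(t)q(x-t)\,dt,\qquad B_q(x)=\int_0^\infty\psi(t)q(x+t)\,dt .
\]
For a density, these agree with $A_F$ and $B_F$. Their transforms are $L(s)\tilde q(s)$ and $L(-s)\tilde q(s)$, wherever the integrals converge absolutely.

Put $Z_n=X_n-X_n'$, so that $\E e^{-sZ_n}=L(nh+s)L(nh-s)/L(nh)^2$. Since $L$ decreases on $(0,\infty)$, telescoping gives, for every $N$,
\[
\prod_{n=2}^N\E e^{\pm hZ_n}\le\frac{L(h)}{L(2h)},\qquad
\prod_{n=3}^N\E e^{\pm2hZ_n}\le\frac{L(h)L(2h)}{L(3h)L(4h)} .
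\]
The partial sums of $\sum Z_n$ form a martingale bounded in $L^2$, so the series converges. Moreover,
\[
m(s)=\E e^{-sY}=\prod_{n\ge1}\frac{L(nh+s)L(nh-s)}{L(nh)^2}
\]
is holomorphic in $|\Re s|<h$. The product $m^\flat$ over $n\ge2$ is holomorphic in $|\Re s|<2h$. Since $\psi$ grows subexponentially, the law of $Y$ belongs to $\mathcal P_\rho$.

Let $p_0$ and $p_1$ be the densities of $Y$ and $Z_1$. The identity $sL(s)=\int e^{-st}k(dt)$ shows that $X_1$ is an exponential variable of rate $h$ plus an independent variable. Hence $p_1$ is a mixture of translates of a Laplace density. So $p_0$ and $p_1$ are positive and continuous, and
\begin{equation}\label{dom}
p_1(x+u)\le e^{h|u|}p_1(x),\qquad p_0\ge p_1\,\E e^{-h|Y-Z_1|}\ge\frac{L(2h)}{2L(h)}\,p_1 .
\end{equation}

If $m_N$ is the $N$th partial product and $0<s<h$, telescoping gives
\[
\frac{L(s)m_N(s)}{L(h-s)m_N(s-h)}=\frac{L(Nh+s)}{L(Nh+h-s)} .
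\]
The right side tends to $1$. Indeed, $-(\log L)'(\sigma)$ is the mean of the density proportional to $\psi(t)e^{-\sigma t}$, and it tends to $0$ as $\sigma\to\infty$ because $\psi>0$ on $(0,\infty)$. Thus
\begin{equation}\label{fe}
L(s)m(s)=L(h-s)m(s-h),\qquad0<\Re s<h .
\end{equation}
This says that $A_{p_0}(x)=e^{hx}B_{p_0}(x)$, which is the assertion. \qed

\section*{The proof of Theorem \ref{t3}}

By Theorem \ref{t1}, we may suppose that $\rho$ is not of negative type. We keep the notation $m,m^\flat,p_0,p_1$. It suffices to find, for some $h$, linearly independent continuous functions $q_0,q_1$ and a function $\Upsilon$ such that
\begin{equation}\label{goal}
p_0/C\le q_0\le Cp_0,\qquad|q_1|\le Cp_0,\qquad A_{q_i}=\Upsilon B_{q_i}\quad(i=0,1).
\end{equation}
For small $|t|$, the normalizations of $q_0+tq_1$ then form the required segment.

\paragraph{Step 1: $L$ has a zero.}
Suppose that $L(s_0)=0$ with $\Re s_0>0$. Then $s_0$ is not real. Take $h<\Re s_0/4$ and
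\[
f(s)=\cot\frac{\pi(s-s_0)}h+\cot\frac{\pi(s-\bar s_0)}h .
\]
This function is nonconstant, $h$-periodic, and real on the real axis. Its poles in $|\Re s|<2h$ are simple and have the form $s_0-nh$ or $\bar s_0-nh$ with $n\ge2$. They are cancelled by the factors $L(nh+s)$ of $m^\flat$. Since $|sL(s)|\le(\Re s)L(\Re s)$, the product $m^\flat f$ is $O(|s|^{-2})$ in $|\Re s|\le3h/2$. It is therefore the transform of a real function $v$ with $|v(x)|\le Ce^{-3h|x|/2}$.

By \eqref{dom}, $q_1=p_1*v$ satisfies $|q_1|\le Cp_0$. Its transform $mf$ satisfies \eqref{fe}. So \eqref{goal} holds with $q_0=p_0$ and $\Upsilon=e^{hx}$.

\medskip
From now on, $L$ has no zero and $\ell=\log L$ has bounded imaginary part in $\Re s>0$. We take $h\le1$ small. Constants $C$ and $c$ are positive, may change from line to line, and do not depend on $h$.

\paragraph{Step 2: estimates for the logistic solution.}
The Schwarz formula for the half-plane gives
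\begin{equation}\label{schwarz}
\ell'(s)=\frac i\pi\int_\R\frac{\theta(v)}{(s-iv)^2}\,dv,\qquad|\ell'(s)|\le\frac C{\Re s},\qquad|\ell''(s)|\le\frac C{(\Re s)^2}.
\end{equation}
Integrate $\ell'$ along the polygon with vertices $1$, $1+|\omega|$, $1+|\omega|+i\omega$ and $\sigma+i\omega$. For some integer $C_0$, this gives
\begin{equation}\label{poly}
|L(\sigma+i\omega)|^{\pm1}\le C\{(1+|\omega|)/h\}^{C_0},\qquad h/2\le\sigma\le2h .
\end{equation}
By \eqref{schwarz}, the density proportional to $\psi(t)e^{-\sigma t}$ has mean at most $C_1/\sigma$. Markov's inequality gives $\sigma L(\sigma)\le2\psi(2C_1/\sigma)$. Also $\psi(t)\le e^{\sigma t}\sigma L(\sigma)$ for all $t$. Taking $\sigma=2C_1/t$ yields
\begin{equation}\label{doub}
\psi(2t)\le C\psi(t),\qquad t>0 .
\end{equation}

Put $E(\omega)=L(h/2+i\omega)\,m(h/2+i\omega)$ and $\sigma_n=(n+\frac12)h$. By \eqref{poly} and the bound $1\le m(h/2)\le L(h/2)L(3h/2)/\{L(h)L(2h)\}$, we have $E(0)^{\pm1}\le Ch^{-C}$. Regrouping the factors of $m$, and using $L(\sigma+i\omega)/L(\sigma)\to1$ as $\sigma\to\infty$, we get
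\begin{equation}\label{Eprod}
\frac{E(\omega)}{E(0)}=\prod_{n\ge0}\frac{|L(\sigma_n+i\omega)|^2}{L(\sigma_n)^2}\le\prod_{n\ge0}\frac{\sigma_n^2}{\sigma_n^2+\omega^2}=\sech\frac{\pi\omega}h .
\end{equation}
By \eqref{schwarz}, $E$ is positive and even, and $(\log E)''=-2\sum_{n\ge0}\Re\ell''(\sigma_n+i\omega)$. Insert the derivative of the Schwarz formula and use
\[
\sum_{n\in\mathbb Z}(\sigma_n+iu)^{-2}=\frac{\pi^2}{h^2}\sech^2\frac{\pi u}h .
\]
The result is $(\log E)''=-(2/h)\,\theta*\varphi_h'$, where $\varphi_h(u)=\frac\pi{2h}\sech^2(\pi u/h)$ is a probability density. Since $(\log E)'$ and $\theta*\varphi_h$ both vanish at $0$,
\begin{equation}\label{Eest}
(\log E)'=-\frac2h\,\theta*\varphi_h,\qquad\log\frac{E(\omega)}{E(0)}=-\frac2h\,\Theta(\omega)+O(1),
\end{equation}
uniformly in $h$ and $\omega$. Comparing with \eqref{Eprod} and letting $h\to0$ gives $\Theta(\omega)\ge\pi|\omega|/2$.

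\paragraph{Step 3: from boundary values to densities.}
Let $N=2C_0+2$, and let $\mathcal X$ be the Banach space of real functions with
\[
\|z\|=\operatorname*{ess\,sup}_\omega\,(1+|\omega|)^N|\hat z(\omega)|<\infty .
\]
Multiplication by $\phi$ has norm at most $[\phi]=\int(1+|\omega|)^N|\hat\phi|\,d\omega$ on $\mathcal X$. Fix a nonzero, real, even, smooth function $\chi_1$ supported in $[-\frac12,\frac12]$, and put $w=(\chi_1*\chi_1)'$. Then $w(x)=x\chi(x)$ with $\chi$ smooth and supported in $[-1,1]$, and $\hat w(v)=iv\hat\chi_1(v)^2$.

\emph{Claim.} Let $f$ be holomorphic in $|\Re s|<h/2$, real on the real axis, continuous on the closed strip, and of at most exponential growth. Suppose that, for some $z,r\in\mathcal X$,
\begin{equation}\label{bv}
E(\omega)f(-h/2+i\omega)=\hat z(\omega),\qquad E(\omega)f(h/2+i\omega)=\hat z(\omega)+\widehat{wr}(\omega).
\end{equation}
Then $mf=\tilde q$ for a real continuous function $q$ with
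\begin{equation}\label{claim}
e^{hx/2}B_q=z,\qquad e^{-hx/2}A_q=z+wr,\qquad|q|\le Ch^{-C}(\|z\|+\|r\|)\,p_0 .
\end{equation}

To prove this, put $Q=mf$, and let $\epsilon$ stand for any quantity of the form $Ch^{-C}(\|z\|+\|r\|)$. By \eqref{fe}, the left sides of \eqref{bv} equal $L(-s)Q(s)$ and $L(s)Q(s)$ on the respective boundary lines. By \eqref{poly}, $|Q|\le\epsilon(1+|\omega|)^{C_0-N}$ on these lines. The Phragm\'en--Lindel\"of theorem, applied to $(2+s)^{N-C_0}Q(s)$, extends this bound to the strip. Let $q$ be the inverse transform of $Q$.

On the line $\Re s=h/2$,
\[
Q(s)=L(h-s)\,\frac{Q(s-h)}{L(s)}+\frac{S(s)}{L(s)},\qquad S(s)=\int e^{-(s-h/2)x}w(x)r(x)\,dx .
\]
Both fractions extend holomorphically to the strip $h/2<\Re s<3h/2$ and are bounded on its closure by $\epsilon(1+|\omega|)^{-2}$. Shifting the contour shows that their inverse transforms $\lambda_1,\lambda_2$ are bounded by $\epsilon e^{hx-h|x|/2}$. Moreover,
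\[
q(x)=\int_0^\infty\psi(t)e^{-ht}\lambda_1(x+t)\,dt+\lambda_2(x).
\]
By \eqref{doub}, $\psi(t)\le C(1+|x+t|)^C\psi(1+|x|)$. Hence $|q(x)|\le\epsilon e^{-h|x|}\psi(1+|x|)$ for $x\le0$. Applying the argument to $f(-s)$ gives the same bound for $x\ge0$. On the other hand,
\[
p_1(x)=\frac{e^{-h|x|}}{L(h)^2}\int_0^\infty\psi(u)\psi(u+|x|)e^{-2hu}\,du\ge c\,h^Ce^{-h|x|}\psi(1+|x|).
\]
With \eqref{dom} and \eqref{poly}, this proves the bound in \eqref{claim}. The two identities follow by taking Fourier transforms.

\paragraph{Step 4: the phase is large at high frequency.}
Suppose that $P(\omega)\ge b\log\omega$ for some $b>0$ and all large $\omega$. Take $f(s)=\sin(2\pi s/h)$, which has equal values on the two boundary lines. By \eqref{Eest}, $|Ef|\le CE(0)e^{-2P(|\omega|)/h}$ on these lines. For small $h$, Step 3 applies with $r=0$. It gives $q_1$ satisfying \eqref{goal} with $q_0=p_0$ and $\Upsilon=e^{hx}$.

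The cases of Assumption \ref{a1} that remain are (a) with a limit in $[\pi/2,\pi)$ and (b) with $b\le0$. In both,
\begin{equation}\label{rise}
\sup_{v\ge\omega}P(v)-P(\omega)\to0\qquad(\omega\to\infty),
\end{equation}
and $P$ is bounded above on $[0,\infty)$. Also $\Theta(\omega)-\Theta(v)\ge\omega-v$ whenever $0\le v\le\omega$ and $\omega$ is large.

For $v\ge0$, put $\Phi(v)=e^{-2\pi v/h}/E(v)$. By \eqref{Eest}, this is $e^{2P(v)/h}/E(0)$ up to a bounded factor. We have
\begin{equation}\label{Phi}
|\Phi'(v)|\le\frac Ch\Big\{\frac1{1+v}+e^{-c(v-\omega)}\Big\}\sup_{[\omega,\infty)}\Phi,\qquad0\le\omega\le v .
\end{equation}
In case (b), this holds because $(\log\Phi)'=(2/h)(\theta*\varphi_h-\pi)$ and $|\theta*\varphi_h(v)-\pi|\le C/(1+v)$. In case (a), it holds because $|(\log\Phi)'|\le C/h$ and $P(v)-\sup_{[\omega,\infty)}P\le\min\{0,C-c(v-\omega)\}$.

\paragraph{Step 5: the solution operator.}
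For $r\in\mathcal X$ and $|\Re s|<h/2$, define
\[
f_r(s)=\frac1{2h}\int_\R\frac{\widehat{wr}(v)}{E(v)}\Big\{\cot\frac{\pi(h/2+iv-s)}h+i\sgn v\Big\}\,dv .
\]
The bracket is $O(e^{-2\pi|v|/h})$ as $|v|\to\infty$, and $\Phi$ is bounded, so the integral converges. The function $f_r$ is real on the real axis and has at most exponential growth. Since $\widehat{wr}/E$ is $C^1$, the Plemelj formulas show that $f_r$ extends continuously to the closed strip. They also give \eqref{bv} with $z=Rr$, where
\[
\widehat{Rr}(\omega)=-\tfrac12\widehat{wr}(\omega)+\mathrm{p.v.}\!\int K(\omega,v)\,\widehat{wr}(v)\,dv,\qquad
K(\omega,v)=\frac i{2h}\frac{E(\omega)}{E(v)}\Big\{\sgn v-\coth\frac{\pi(v-\omega)}h\Big\}.
\]
Step 6 will show that $Rr\in\mathcal X$.

We have $K=K^0/(1-e^{-2\pi|v-\omega|/h})$, where $K^0(-\omega,-v)=-K^0(\omega,v)$ and, for $v>0$,
\begin{equation}\label{K0}
K^0(\omega,v)=\begin{cases}(i/h)\,E(\omega)/E(v),&v<\omega,\\[2pt]-(i/h)\,E(\omega)e^{2\pi\omega/h}\,\Phi(v),&v>\omega .\end{cases}
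\end{equation}
By \eqref{Eest}, $|K^0|$ equals $h^{-1}e^{W/h}$ up to a bounded factor, where $W(-\omega,-v)=W(\omega,v)$ and
\[
W(\omega,v)=2\Theta(v)-2\Theta(\omega)-2\pi(v-\omega)_+\qquad(v>0).
\]
Put $\beta=\sup W$. The properties listed in Step 4 show that $\beta<\infty$.

We claim that $\beta>0$. Otherwise $\Theta$ is nondecreasing and $P$ is nonincreasing on $(0,\infty)$, so $0\le\theta\le\pi$ there. The bounded harmonic function $\arg\{sL(s)\}$ then has boundary values in $[-\pi/2,\pi/2]$, and so $\Re\{sL(s)\}\ge0$ in the half-plane. But $\omega\mapsto2\Re\{(\sigma+i\omega)L(\sigma+i\omega)\}$ is the Fourier transform of the finite measure $e^{-\sigma|t|}\rho''$. Letting $\sigma\downarrow0$ shows that $\rho''$ is positive definite, contrary to our hypothesis.

\paragraph{Step 6: the dominant part of $R$ has bounded rank.}
By Step 4, we can fix $\Omega\ge\beta$ so that, for $\omega\ge\Omega$,
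\begin{equation}\label{far}
W\le\beta/2\ \ (v>\omega),\qquad W\le-(\omega-v)\ \ (0<v<\omega),\qquad W\le-\omega\ \ (v<0).
\end{equation}
Since $|W|\le C|v-\omega|$, we can also fix $\delta$, with $\Omega/\delta$ an integer, so that $W\le\beta/2$ when $|v-\omega|\le2\delta$. Divide $[-\Omega,\Omega]$ into intervals $I$ of length $\delta$, and put
\[
\mathcal M=\bigcup_I\{(\omega,v):\omega\in I,\ \operatorname{dist}(v,I)>\delta\},\qquad
\widehat{R_0r}(\omega)=\int\one_{\mathcal M}K^0(\omega,v)\,\widehat{wr}(v)\,dv .
\]
Outside $\mathcal M$ we have $W\le\beta/2$, so $\sup_{\mathcal M}W=\beta$. With $\beta_1=\max(\beta/2,\beta-\delta)<\beta$, we claim that
\begin{equation}\label{rem}
\|R-R_0\|_{\mathcal X\to\mathcal X}\le Ch^{-C}e^{\beta_1/h}.
\end{equation}
The functions $\widehat{\chi r}$, $\widehat{wr}=i(\widehat{\chi r})'$ and $(\widehat{wr})'$ are all bounded by $C\|r\|(1+|v|)^{-N}$. We check the contributions to $R-R_0$ in turn, for $h<\delta$.
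\begin{enumerate}
\item The term $-\frac12\widehat{wr}$ and the principal value over $|v-\omega|\le h$ are at most $C\|r\|(1+|\omega|)^{-N}$. This uses the oddness of $\coth$ and $|(\log E)'|\le C/h$.
\item For $|v-\omega|>h$, we have $|K-K^0|\le Ch^{-1}e^{(W-2\pi|v-\omega|)/h}\le Ch^{-1}e^{\beta_1/h}e^{-|v-\omega|}$. This kernel preserves the weight $(1+|\omega|)^{-N}$.
\item It remains to consider $K^0$ outside $\mathcal M$, with $|v-\omega|>h$. If $|\omega|\le\Omega$, then $|v-\omega|\le2\delta$ and the bound is immediate. By symmetry, suppose that $\omega>\Omega$. The range $v<\omega$ is handled by the last two inequalities in \eqref{far}. In the range $v>\omega+h$, integrate by parts using $\widehat{wr}=i(\widehat{\chi r})'$. By \eqref{Phi} and the first inequality in \eqref{far}, the result is at most $Ch^{-2}e^{\beta/(2h)}\|r\|(1+\omega)^{-N}$.
\end{enumerate}
This proves \eqref{rem}.

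For each $I$, the set $\{v:\operatorname{dist}(v,I)>\delta\}$ is cut by $0$ into at most three intervals $J$. On each rectangle $I\times J$, formula \eqref{K0} expresses $K^0$ as $E(\omega)e^{2\pi j\omega/h}$ times a function of $v$. Here $j=1$ for the right half-line, $j=-1$ for the left half-line, and $j=0$ for the bounded interval, if there is one. Hence $R_0$ maps into the space $\mathcal U$ of Lemma \ref{l2}, whose dimension does not depend on $h$. We give $\mathcal U$ the Euclidean norm $|\cdot|_*$.

For a unit vector $u\in\mathcal U$, the inner product $\langle R_0r,u\rangle_*$ is a bounded number of terms
\[
\int_Jb(v)\,\widehat{wr}(v)\,dv=-i\int\widehat{\chi r}\;d(b\one_J),\qquad\sup_J|b|\le Ch^{-C}e^{\beta/h}.
\]
The function $b$ is a multiple of $\Phi(|v|)$ or of $1/E(v)$. By \eqref{Phi} and \eqref{Eest}, the measure $d(b\one_J)$ consists of at most two atoms in a fixed bounded set and a density bounded by $Ch^{-C}e^{\beta/h}/(1+|v|)$. It follows that $R_0$ extends to $L^2[-1,1]$, and that $R_0^*u$, which is supported in $[-1,1]$, satisfies
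\begin{equation}\label{adj}
|\widehat{R_0^*u}(\omega)|\le Ch^{-C}e^{\beta/h}(1+|\omega|)^{-1}.
\end{equation}

\paragraph{Step 7: singular vectors.}
Choose $\nu>0$ so that $\hat u_0=\nu E\one_{[-\Omega,\Omega]}$ defines a unit vector $u_0\in\mathcal U$. By Lemma \ref{l2}(ii), $\nu^{\pm1}\le Ch^{-C}$. Define $z_0$ by $\hat z_0=\nu E$. Then
\[
z_0=e^{hx/2}B_{\nu p_0}=e^{-hx/2}A_{\nu p_0},\qquad\|z_0-u_0\|\le Ch^{-C}e^{-2\beta/h},
\]
where the bound follows from \eqref{Eprod}. Write $R_0r=\lambda(r)u_0+R_0'r$ with $R_0'r\perp u_0$, and put $R'r=Rr-\lambda(r)z_0$. Subtracting a constant from $f_r$ shows that Step 3 applies with $z=R'r$.

We next show that the norm of $R_0':L^2[-1,1]\to\mathcal U$ is $e^{(\beta+o(1))/h}$. The upper bound follows from \eqref{adj}. For the lower bound, take a test function $r_*$ equal to $1$ on $[-1,1]$, so that $\widehat{wr_*}=\hat w$. On each $J$, the function $\hat w/i$ has constant sign and is nonzero almost everywhere. There is thus no cancellation within a rectangle. Since $\sup_{\mathcal M}W=\beta$, Lemma \ref{l2}(i) gives $\|R_0r_*\|\ge e^{(\beta-o(1))/h}$.

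On $I=[0,\delta]$, the transform of $R_0r_*$ has no term with $j=0$. So that of $R_0'r_*$ has the term $-\lambda(r_*)\nu E$. By Lemma \ref{l2}(i) and \eqref{Eprod},
\[
\|\lambda(r_*)u_0\|\le C|\lambda(r_*)|\,\nu E(0)\le C\|R_0'r_*\| .
\]
Hence $\|R_0r_*\|\le C\|R_0'r_*\|$, and Lemma \ref{l2}(ii) gives the lower bound.

Take a singular value decomposition $R_0'=\sum_j\varsigma_j\langle e_j,\cdot\rangle u_j$, with the $\varsigma_j$ in decreasing order. Restrict $h$ to a sequence tending to $0$ along which every $h\log\varsigma_j$ converges in $[-\infty,\beta]$. Let $d\ge1$ be the number of limits equal to $\beta$. By \eqref{rem} and Lemma \ref{l2}(ii), there is $\beta_2\in(0,\beta)$ such that, for small $h$,
\begin{equation}\label{svd}
R'=\sum_{j=1}^d\varsigma_j\langle e_j,\cdot\rangle u_j+R_2,\qquad\|R_2\|_{\mathcal X\to\mathcal X}\le e^{\beta_2/h}.
\end{equation}
The vectors $u_0,\dots,u_d$ are orthonormal in $\mathcal U$, and $e_1,\dots,e_d$ are orthonormal in $L^2[-1,1]$. Call a quantity \emph{moderate} if it is at most $e^{o(1/h)}$. Since $e_j=\varsigma_j^{-1}R_0^*u_j$, inequality \eqref{adj} shows that $\sup_\omega(1+|\omega|)|\hat e_j(\omega)|$ is moderate. By the Hausdorff--Young inequality, $\|e_j\|_4$ is moderate too.

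Let $g$ and $e$ be unit vectors in the spans of $u_0,\dots,u_d$ and of $e_1,\dots,e_d$. By Lemma \ref{l2}(iii),
\[
\int_{\{|g|<\lambda\}}e^2\le C\|e\|_4^2\,\lambda^{1/C}\le\tfrac12
\]
for a number $\lambda$ with $1/\lambda$ moderate, chosen uniformly in $g$ and $e$. Thus $\|ge\|_2^2\ge\lambda^2/2$. Lemma \ref{l1} now provides a unit vector $g=\sum_{j=0}^da_ju_j$ such that the functions
\[
(f_1,\dots,f_{2d})=(u_0e_1,\dots,u_0e_d,\ ge_1,\dots,ge_d)
\]
have a Gram determinant at least $e^{-o(1/h)}$. Their Gram matrix has bounded entries, so its inverse is moderate.

The quantities $\sup_\omega(1+|\omega|)|\hat f_l(\omega)|$ are also moderate. Let $f_l^X$ be obtained by restricting $\hat f_l$ to $[-X,X]$. The matrix $(\langle f_l^X,f_{l'}\rangle)$ differs from the Gram matrix by a moderate multiple of $1/X$. For a suitable moderate $X$, it therefore has a moderate inverse. Taking linear combinations, we obtain real functions $\phi_1,\dots,\phi_{2d}$ with
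\begin{equation}\label{dual}
\langle\phi_l,f_{l'}\rangle=\one\{l=l'\},\qquad[\phi_l]\text{ moderate}.
\end{equation}

\paragraph{Step 8: two exact solutions.}
Fix $\alpha\in(\beta_2,\beta)$ and put $\varepsilon=e^{-\alpha/h}$. For $t$ in the closed unit ball of $\R^{2d}$, let $\phi_t=\sum_lt_l\phi_l$. The operator $z\mapsto\varepsilon R_2(\phi_tz)$ on $\mathcal X$ has exponentially small norm, that is, norm $O(e^{-c/h})$. So the equations
\[
Z_0=z_0+\varepsilon R_2(\phi_tZ_0),\qquad Z_1=a_0z_0+\sum_{j=1}^da_ju_j+\varepsilon R_2(\phi_tZ_1)
\]
have unique solutions, which depend continuously on $t$. Both $\|Z_0-u_0\|$ and $\|Z_1-g\|$ are exponentially small, uniformly in $t$. Consider the map
\[
t\longmapsto\Big(\big(\langle e_jZ_0,\phi_t\rangle\big)_{j\le d},\ \big(\langle e_jZ_1,\phi_t\rangle-a_j/(\varepsilon\varsigma_j)\big)_{j\le d}\Big).
\]
By \eqref{dual} and $\alpha<\beta$, it is the identity plus a continuous, exponentially small map. By Brouwer's theorem it has a zero when $h$ is small. Fix such a $t$, and put $r_i=\varepsilon\phi_tZ_i$. Then $\langle e_j,r_0\rangle=0$ and $\varsigma_j\langle e_j,r_1\rangle=a_j$ for $1\le j\le d$. By \eqref{svd},
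\[
Z_0=z_0+R'r_0,\qquad Z_1=a_0z_0+R'r_1 .
\]

Step 3 now gives continuous functions $q_0,q_1$, each dominated by a multiple of $p_0$, such that $e^{hx/2}B_{q_i}=Z_i$ and $e^{-hx/2}A_{q_i}=Z_i+wr_i$. In other words,
\[
A_{q_i}=e^{hx}\,(1+\varepsilon w\phi_t)\,B_{q_i},\qquad i=0,1 .
\]
Both $\|r_0\|$ and $\|R'r_0\|=\|R_2r_0\|$ are exponentially small. The bound in \eqref{claim}, applied to $q_0-\nu p_0$, therefore gives $|q_0-\nu p_0|\le\nu p_0/2$ for small $h$.

Finally, the Gram matrix of the $2d$ functions $Z_0e_j$ and $Z_1e_j$ is exponentially close to that of $f_1,\dots,f_{2d}$, so it is invertible. Thus $Z_0$ and $Z_1$ are linearly independent, and so are $q_0$ and $q_1$. This establishes \eqref{goal}. \qed

\section*{The proof of Proposition \ref{p1}}

In all four cases $L$ is finite on $(0,\infty)$, and we may suppose that it has no zero in $\Re s>0$.

(i) We have $sL(s)=\psi(0)+\int_0^\infty e^{-st}\psi'(t)\,dt$. For $s=\sigma+i\omega$ with $\sigma,\omega>0$, the function $e^{-\sigma t}\psi'(t)$ is nonnegative and nonincreasing. Its sine transform is therefore nonnegative, so $\arg\{sL(s)\}\in[-\pi,0]$. By the second mean value theorem, the integral has modulus at most $3\int_0^{1/\omega}\psi'$. This tends to $0$ as $\omega\to\infty$, uniformly in $\sigma$. Hence $\theta\to\pi/2$.

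(ii) Here
\[
sL(s)=\sum_jc_j\Gamma(q_j+1)s^{1-q_j}+\int_0^\infty e^{-st}\rho_0''(t)\,dt .
\]
In the closed half-plane, $sL(s)\to c_1$ as $|s|\to\infty$, by the Riemann--Lebesgue lemma, and $s^{q_n}L(s)$ has a positive limit as $s\to0$. The function $L$ continues holomorphically across the rest of the imaginary axis. It thus has finitely many zeros there, each of finite order. So $\arg L$ is bounded and $\theta\to\pi/2$.

(iii) Repeated integration by parts gives
\[
s^2L(s)=\rho''(0)+\frac1s\Big\{\rho'''(0+)+\int_{(0,\infty)}e^{-st}\,d\rho'''(t)\Big\},
\]
where $d\rho'''$ is a finite signed measure with bounded density near $0$. As $s\to0$, either $s^2L(s)$ or $sL(s)$ has a positive limit. The argument of (ii) shows that $\arg L$ is bounded. Moreover,
\[
\theta(\omega)=\pi+\frac{\rho'''(0+)+\int\cos(\omega t)\,d\rho'''(t)}{\rho''(0)\,\omega}+O(\omega^{-2}).
\]
For $t>0$, the integral $\int_1^X\omega^{-1}\cos(\omega t)\,d\omega$ converges as $X\to\infty$ and is bounded by $C\{1+\log_+(1/t)\}$. Dominated convergence gives (b) with $b=\rho'''(0+)/\rho''(0)$.

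(iv) Here $\theta=q\pi/2$ on $(0,\infty)$. So (a) holds for $q\ne2$, and (b) holds for $q=2$. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Atanane, A., Mkhadri, A. and Oualkacha, K. (2025). An efficient hybrid approach of quantile and expectile regression. arXiv:2510.05268.
\item Atanane, A., Mkhadri, A. and Oualkacha, K. (2026). Sparse convoluted smooth hybrid quantile-expectile regression in high dimensions. arXiv:2611.38497.
\item Bellini, F., Klar, B., M\"uller, A. and Rosazza Gianin, E. (2014). Generalized quantiles as risk measures. \emph{Insurance Math. Econom.} 54, 41--48.
\item Breckling, J. and Chambers, R. (1988). M-quantiles. \emph{Biometrika} 75, 761--771.
\item Chambers, R. and Tzavidis, N. (2006). M-quantile models for small area estimation. \emph{Biometrika} 93, 255--268.
\item Chen, Z. (1996). Conditional $L_p$-quantiles and their application to the testing of symmetry in non-parametric regression. \emph{Statist. Probab. Lett.} 29, 107--115.
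\item Daouia, A. and Paindaveine, D. (2019). From halfspace M-depth to multiple-output expectile regression. arXiv:1905.12718.
\item Dencker, N., Sj\"ostrand, J. and Zworski, M. (2004). Pseudospectra of semiclassical (pseudo-) differential operators. \emph{Comm. Pure Appl. Math.} 57, 384--415.
\item Efron, B. (1991). Regression percentiles using asymmetric squared error loss. \emph{Statist. Sinica} 1, 93--125.
\item Eliahou, S. and Lecouvey, C. (2010). Matching subspaces in a field extension. \emph{J. Algebra} 324, 3420--3430.
\item Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. \emph{J. Amer. Statist. Assoc.} 102, 359--378.
\item Jiang, Y., Lin, F. and Zhou, Y. (2021). The $k$th power expectile regression. \emph{Ann. Inst. Statist. Math.} 73, 83--113.
\item Jones, M. C. (1994). Expectiles and M-quantiles are quantiles. \emph{Statist. Probab. Lett.} 20, 149--153.
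\item Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.
\item Koltchinskii, V. I. (1997). M-estimation, convexity and quantiles. \emph{Ann. Statist.} 25, 435--477.
\item Konen, D. and Paindaveine, D. (2025). Existence and breakdown analysis of M-quantiles in general Hilbert spaces. \emph{Electron. J. Stat.} 19, 5778--5804.
\item Maanan, S., Dermoune, A., El Ghini, A. and Ounaissi, D. (2026). Robust interpolated quantile estimators: asymptotic theory and efficiency. arXiv:2607.26714.
\item Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. \emph{Econometrica} 55, 819--847.
\item Owen, A. B. (2007). A robust hybrid of lasso and ridge regression. \emph{Contemp. Math.} 443, 59--72.
\item Patie, P. and Savov, M. (2018). Bernstein-gamma functions and exponential functionals of L\'evy processes. \emph{Electron. J. Probab.} 23, paper 75.
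\item Schoenberg, I. J. (1938). Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.} 44, 522--536.
\item Sz\'ekely, G. J. and Rizzo, M. L. (2013). Energy statistics: a class of statistics based on distances. \emph{J. Statist. Plann. Inference} 143, 1249--1272.
\end{list}}

\end{document}
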